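# Trading data for models in individually fair training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained to withstand an individual fairness audit may pass it on the training set and fail it on new individuals, because the auditor searches through many edits of each individual. We determine how much an ensemble of $B$ models helps. Suppose the loss class has dimension $v$ and the auditor has $e^\kappa$ essentially different edits per individual. We show that $B$ runs of Sensitive Subspace Robustness (SenSR) on random halves of $n$ samples have excess audited risk
$$O\Big(\sqrt{\tfrac vn\big(1+\tfrac{\kappa\log 2B}{B}\big)}\Big)$$
for every fair metric and Wasserstein budget. We also show that no method based on $B$ models improves on this by more than a factor $\sqrt{\log 2B}$, even if it evaluates them at exponentially many inputs per decision.

## 1 Introduction

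Machine learning (ML) models that screen resumes or score loan applications are increasingly subject to audits. A typical auditor takes an applicant, changes details that ought to be irrelevant, and checks whether the decision gets worse. Such audits test *individual fairness* (Dwork et al., 2012), the principle that people who are close in a fair metric deserve similar outcomes.

Yurochkin, Bower & Sun (2020) model the auditor as an adversary with a Wasserstein budget, in a metric that charges nothing for moves along a sensitive subspace. Their algorithm, SenSR, minimizes the audited loss on the training set. They also call for ways to verify that fairness generalizes. Their own guarantee uses the entropy of the loss class in the uniform norm, and it assumes that every loss is Lipschitz in the fair metric. When the metric has a sensitive subspace, this means that every loss in the class is invariant along it before training begins.

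Without such assumptions, SenSR can overfit the audit. A model may be unfair on a tiny fraction of the edits of each unseen individual, and the auditor will find those edits. For binary classes of VC dimension $v$, work on adversarial robustness describes two extremes:

- If the auditor has $e^\kappa$ edits, one model needs at most order $v\kappa$ samples (Attias et al., 2022).
- A sufficiently large ensemble needs only order $v$ samples, but in general its size must be exponential in $v$ (Montasser, 2026; see also Hanneke & Shaeiri, 2026).

A practitioner can afford a few models, and needs to know what they buy. We show that the number of samples needed for excess audited risk $\delta$ with $B$ models is
$$n\asymp\frac{v}{\delta^2}\Big(1+\frac\kappa B\Big),\tag{1}$$
up to a factor $\log 2B$ in the second term. The upper bound holds for real-valued losses and all Wasserstein budgets. The lower bound holds whenever $v\gtrsim\log 2B$. Thus **data and models are interchangeable**: doubling the ensemble is worth about as much as doubling the training set, until $B$ reaches $\kappa$.

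Section 2 describes the audit and the training procedure. Section 3 gives the upper bound in (1), and Section 4 gives the lower bound. All proofs are in Appendix A.

## 2 Fairness through ensembles

### 2.1 Wasserstein audits

Let $\mathcal Z$ be the sample space, $P_*$ the population, $\mathcal H$ a class of models, and $\ell:\mathcal Z\times\mathcal H\to[0,1]$ a loss. Editing $z$ into $z'$ costs $c(z,z')\in[0,\infty]$, with $c(z,z)=0$. For SenSR, $z=(x,y)$, and the cost is the squared fair distance between the inputs if the labels agree and $\infty$ otherwise.

Write $\mathcal N(z)=\{z':c(z,z')<\infty\}$. For a budget $\epsilon\ge0$, define
$$\varphi(z,h,\lambda)=\lambda\epsilon+\sup_{z'\in\mathcal N(z)}\{\ell(z',h)-\lambda c(z,z')\},\qquad R(h)=\inf_{\lambda\ge0}\mathbb E_{P_*}\varphi(Z,h,\lambda).\tag{2}$$
We call $R(h)$ the *audited risk*. It is the dual form of the largest expected loss over populations within transport cost $\epsilon$ of $P_*$ (Blanchet & Murthy, 2019), and we take it as the definition. Costs in $\{0,\infty\}$ give the usual adversarial risk.

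Since $\varphi\ge\lambda\epsilon$ and $\varphi(z,h,0)\le1$, we may restrict attention to
$$\Theta=\{(h,\lambda):h\in\mathcal H,\ \lambda\ge0,\ \lambda\epsilon\le1\},$$
on which $0\le\varphi\le2$. We assume that all quantities we integrate are measurable. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 The dimension of an audit

**Definition 2.1.** The audit has *dimension* $\kappa\ge1$ at resolution $\eta\ge0$ if every $\mathcal N(z)$ can be partitioned into at most $e^\kappa$ cells, on each of which every $\ell(\cdot,h)$ varies by at most $\eta$.

Here are three examples.

- An auditor who may change $K$ binary attributes has $\kappa=K$ and $\eta=0$.
- An auditor who may replace $m$ words of a text, each from a list of $V\ge3$ words, has $\kappa=m\log V$ and $\eta=0$.
- Suppose the inputs lie in a set of Euclidean diameter $D$ in $\mathbb R^d$, and the losses are $L$-Lipschitz in the Euclidean norm. Then every fair metric has $\kappa=d\log(e+4LD\sqrt n)$ at resolution $n^{-1/2}$. If the auditor is confined to a $K$-dimensional sensitive subspace, $K$ replaces $d$.

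### 2.3 Fair training with bagged SenSR

A *trainer* is any map $A$ from finite multisets $S\subset\mathcal Z$ to $\Theta$. Its *training audit* is
$$\widehat R(S)=\frac1{|S|}\sum_{z\in S}\varphi(z,A(S)),\qquad\widehat R(\emptyset)=0.$$
*SenSR with tolerance $\xi$* is any trainer that minimizes this average over $\Theta$ to within $\xi$.

> **Algorithm 1** (bagged fair training)
>
> **Require:** samples $Z_1,\dots,Z_n$, trainer $A$, ensemble size $B$
> 1. For $b=1,\dots,B$, independently form $S_b$ by keeping each sample with probability $\frac12$.
> 2. Set $(h_b,\lambda_b)\leftarrow A(S_b)$.
> 3. Return $\mathbf h=(h_1,\dots,h_B)$.

The ensemble answers each query with a uniformly random member, so $\ell(z,\mathbf h)=\frac1B\sum_b\ell(z,h_b)$. If the loss is convex in the prediction, averaging the predictions does at least as well. We define $R(\mathbf h)$ by (2). In particular, the auditor knows all $B$ members.

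**Related work.** Lee & Raginsky (2018) and Yurochkin et al. (2020) analyze a single Wasserstein-robust model by uniform convergence. Montasser et al. (2019) show that a single model from a VC class may fail at every sample size. Attias et al. (2022) bound the VC dimension of the robust 0–1 loss by $O(v\kappa)$, which gives the upper bound in (1) at $B=1$ for that loss. Attias & Hanneke (2023) treat real-valued losses at the price of a dual dimension.

The closest work is Montasser (2026). He shows that bagging (Breiman, 1996) with $O(v^*)$ robust minimizers attains the optimal noiseless rate, where $v^*<2^{v+1}$ is the dual VC dimension. In the noisy case, he obtains the rate $\sqrt{v/n}\log n$ with $O(v^*\log n)$ calls. He also shows that with fewer than $v^*$ calls and unrestricted perturbation sets, no sample size suffices. Hanneke & Shaeiri (2026) obtain optimal VC rates with the half-sampling scheme that Algorithm 1 uses.

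We take from these papers the algorithm and the leave-one-out comparison with an attack that is fixed before the subsample is drawn. That comparison does not directly apply to a small ensemble, where the attack depends on the subsamples. Our lower bound adapts two of Montasser's devices: sparse errors that several models can share, and many independently scrambled copies of one instance. Our contribution is the rate as a function of $B$. For audits of finite dimension, it replaces the all-or-nothing threshold by a gradual trade-off.

## 3 $B$ models divide the audit dimension by $B$

Let $Z_1,\dots,Z_n$ be independent draws from $P_*$. We make two assumptions.

- **(A1)** There is $v\ge1$ such that, for every finitely supported probability measure $Q$ and every $\alpha\in(0,1]$, the class $\{\ell(\cdot,h):h\in\mathcal H\}$ has an $\alpha$-cover in $L_1(Q)$ of size at most $(e/\alpha)^v$.
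- **(A2)** The audit has dimension $\kappa$ at resolution $\eta$.

Assumption A1 concerns the ordinary loss class and does not involve the auditor. It holds with $v$ a constant multiple of the VC dimension or pseudo-dimension (Haussler, 1995). Put
$$\Delta=\sqrt{\frac vn\Big(1+\frac{\kappa\log 2B}{B}\Big)}.$$

**Theorem 3.1.** *Under A1 and A2, for every trainer, Algorithm 1 satisfies*
$$\mathbb E R(\mathbf h)\le\mathbb E\Big[\frac1B\sum_{b=1}^B\widehat R(S_b)\Big]+C\Delta+2\eta.\tag{3}$$
*If the trainer is SenSR with tolerance $\xi$, then*
$$\mathbb E R(\mathbf h)\le\inf_{h\in\mathcal H}R(h)+\xi+C\Delta+2\eta.\tag{4}$$

Inequality (3) does not require the trainer to minimize anything. Each member may overfit its audit badly, and the members' training audits still bound the expected audited risk of the ensemble. The constant depends on neither the cost nor the budget.

The dependence on $B$ is much better than Monte Carlo reasoning suggests. Comparing $\mathbf h$ with the average over all subsamples, by Hoeffding's inequality and a union bound, leaves an error $\sqrt{\kappa/B}$. That is vacuous for $B\le\kappa$, and it reaches the rate $\sqrt{v/n}$ only at $B\asymp\kappa n/v$. In Theorem 3.1, about $\kappa\log2\kappa$ models give $\Delta=O(\sqrt{v/n})$ at every sample size.

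The idea is as follows. The auditor must choose one edit for all the members, and this choice carries at most $\kappa$ nats of information. Given the data, the members are independent, so on average only $\kappa/B$ nats are aimed at each one. The auditor may also spend unevenly, aiming $s$ nats at a fraction $\kappa/(Bs)$ of the members. We show that all dyadic values of $s$ contribute comparably, which produces the logarithm.

The guarantee also holds with high probability for an ensemble of the same size, if we allow more training runs.

**Proposition 3.2.** *Assume A1 and A2, and let $n\ge3$ and $t\in(0,1)$. There is a procedure that calls SenSR with tolerance $\xi$ and returns an ensemble of $B$ models such that, with probability at least $1-t$,*
$$R(\mathbf h)\le\inf_{h\in\mathcal H}R(h)+\xi+C\Delta+2\eta+C\sqrt{\log(2n/t)/n}.$$

## 4 No ensemble of $B$ models does much better

One might hope to improve on Algorithm 1 by training the members jointly, learning how to combine them, or preprocessing the input. Our lower bound allows all three.

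A *deployment rule with $q$ probes* is a randomized procedure that receives an input $x$, the values $h_1(x),\dots,h_B(x)$, and a *note* from a fixed finite set of any size. It may adaptively evaluate all the members at $q$ further inputs, and it then outputs a binary label. Its loss is its probability of error.

A *learner* maps the training sample to $B$ members of $\mathcal H$ and a note. It may be randomized, and it knows everything except $P_*$. Algorithm 1, boosting and stacking have $q=0$, with any finite-precision weights stored in the note. Projection and randomized smoothing use probes.

We consider inputs in the grid $\Gamma=\{0,1\}^K\times\Lambda\mathbb Z$ and two auditors, neither of whom can change labels.

- **(a) Sensitive subspace.** The feature space is a subset $\mathcal X\subset\Gamma$. The cost is the squared distance in the last coordinate, so the first $K$ coordinates span the sensitive subspace.
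- **(b) Euclidean ball.** The feature space is all of $\Gamma$. The cost is $0$ within Euclidean distance $\sqrt K/2$ and $\infty$ beyond it.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n,K,B,v$ be positive integers with $v\ge\log_2(128B)$, let $\epsilon\ge0$, and let $\Lambda^2\ge K+\epsilon\sqrt n/c_0$. Fix setting (a) or (b), and a deployment rule with $0\le q\le c_02^{c_0K}/\sqrt n$ probes.*

*Then there are a finite class $\mathcal H$ of VC dimension at most $v$ and, in setting (a), a feature space $\mathcal X$, such that for every learner there is a population on which the deployed classifier $g$ satisfies*
$$\mathbb E R(g)-\min_{h\in\mathcal H}R(h)\ge c_0\min\Big\{1,\sqrt{\frac vn\Big(1+\frac KB\Big)}\Big\}.$$

These instances satisfy A2 with $\eta=0$. They have $\kappa=K$ in (b) and $\kappa=O(K+\log v)$ in (a). Together with Theorem 3.1, this proves (1).

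The class has to be chosen after the rule, since a rule that contains a description of $\mathcal H$ could simulate any number of models. Some relation between $v$ and $B$ is also needed, by Montasser's upper bound. In (a), projecting out the sensitive subspace fails because the projection of a feature vector need not lie in $\mathcal X$. In (b), the feature space and the cost are both fully known to the rule.

In the noiseless case the logarithm in $B$ disappears.

**Proposition 4.2.** *Consider the 0–1 loss of a binary class of VC dimension at most $v$, where $1\le v\le n$. Let the costs lie in $\{0,\infty\}$, with $|\mathcal N(z)|\le e^\kappa$ for all $z$. If some $h\in\mathcal H$ has $R(h)=0$, the majority vote $g$ of the members returned by Algorithm 1 with exact SenSR satisfies*
$$\mathbb E R(g)\le C\,\frac vn\Big(\frac\kappa B+\log\frac{en}v\Big).$$
*Conversely, in setting (b) of Theorem 4.1 with $K\ge CB$, every learner has $\mathbb E R(g)\ge c_0\min\{1,vK/(Bn)\}$ on some population with $\min_hR(h)=0$.*

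The two bounds match up to a constant factor when they are nontrivial and $\kappa/B\ge\log(en/v)$.

## 5 Summary

An auditor who searches $\kappa$ dimensions can multiply the data needed for fair training by $\kappa$. An ensemble of $B$ models reduces this factor to about $1+\kappa/B$, and independent runs of SenSR on half-samples are a nearly optimal way to build it.

The results are worst-case over classes, and they count models without bounding the time needed to train one. We leave open whether the factor $\sqrt{\log 2B}$ in the noisy case can be removed.

## A Proofs

### A.1 Proof of Theorem 3.1

For each $z$, fix a partition of $\mathcal N(z)$ as in A2, and let $U_z$ be its set of cells. For $u\in U_z$, pick $z_u\in u$ and put $c_u=\inf_{z'\in u}c(z,z')$. For $\theta=(h,\lambda)\in\Theta$, define
$$f_z(u,\theta)=\tfrac12\big[\lambda\epsilon+(\ell(z_u,h)-\lambda c_u)_+\big]\in[0,1].$$
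Let $\theta_b=(h_b,\lambda_b)$ and $\bar\lambda=\frac1B\sum_b\lambda_b$. By A2, and because the supremum in (2) is non-negative,
$$\varphi(z,\mathbf h,\bar\lambda)\le2\max_u\frac1B\sum_bf_z(u,\theta_b)+\eta,\qquad 2\max_uf_z(u,\theta)\le\varphi(z,\theta)+\eta.\tag{5}$$

Replacing $\lambda c_u$ by $\min(\lambda c_u,1)$ does not change $f$. Both $\lambda\epsilon$ and $\min(\lambda c_u,1)$ are monotone in $\lambda$ with values in $[0,1]$. Hence these two families have $\alpha$-covers of size $O(1/\alpha)$ in $L_1$ of any probability measure. Combining this with A1, for every finitely supported probability measure $Q$ on pairs $(z,u)$,
$$\log\operatorname{Cov}\big(\{f(\cdot,\theta):\theta\in\Theta\},L_1(Q),\alpha\big)\le Cv\log(e/\alpha),\qquad0<\alpha\le1.\tag{6}$$
Here $\operatorname{Cov}$ is the covering number. Requiring the centers to lie in the class only changes $C$.

Fix $\gamma>0$. For a probability vector $w$ on a finite set $U$ and a function $F:U\to[0,1]$, put
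$$\psi_w(F)=\gamma\log\sum_uw(u)e^{F(u)/\gamma}\in[0,1].$$
The first lemma replaces the audit of the ensemble by this softer audit of one member. It uses the optimality condition for log-optimal portfolios (Cover & Thomas, 2006, Chapter 16).

**Lemma A.1.** *Let $F_1,\dots,F_B:U\to[0,1]$ be i.i.d. random functions, with $|U|\le e^\kappa$. Then*
$$\mathbb E\max_u\frac1B\sum_bF_b(u)\le\max_w\mathbb E\psi_w(F_1)+\frac{\gamma\kappa}B.$$

*Proof.* Let $w$ attain the maximum. The derivative of $\mathbb E\psi_w(F_1)$ toward the point mass at $u$ is non-positive. This says that $\mathbb E e^{(F_1(u)-\psi_w(F_1))/\gamma}\le1$ for every $u$. By independence,
$$\mathbb E\exp\Big(\frac1\gamma\max_u\sum_b\big(F_b(u)-\psi_w(F_b)\big)\Big)\le\sum_u\prod_b\mathbb E e^{(F_b(u)-\psi_w(F_b))/\gamma}\le e^\kappa.$$
Apply Jensen's inequality and multiply by $\gamma/B$. ∎

Next we split the soft audit into layers. Fix an integer $N\ge1$, and put
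$$\rho=\sqrt{v/N},\qquad s_j=2^j\max(1,\kappa/B),\qquad a_j=\min(\gamma s_j/8,\ \rho s_j^2).$$
Let $J$ be the least index with $s_J\ge\kappa+\log(B+1)$. Then $1\le J\le\log_2(4B)$.

Suppose that $w(u)\ge e^{-\kappa}/(B+1)$ for all $u$, and define
$$M_j(F)=\max\Big\{\sum_up(u)F(u):p\text{ a probability vector},\ p\le e^{s_j}w\Big\},\qquad G_j=M_j-M_{j-1}.$$
Then $0\le G_j\le1$ for $j\ge1$. Since $e^{s_J}w\ge1$, we have
$$\max_uF(u)=M_0(F)+\sum_{j=1}^JG_j(F).\tag{7}$$
The soft audit obeys the same expansion, with a discount on each layer.

**Lemma A.2.** $\psi_w(F)\le M_0(F)+\sum_{j=1}^J(G_j(F)-a_j)_++C\rho$.

*Proof.* First, $w\{F>M_j\}<e^{-s_j}$. Otherwise $w$ conditioned on this set would be feasible for $M_j$ and would have a larger value.

Let $m=M_0+\sum_{j}(G_j-a_j)_+$ and $A_j=a_1+\dots+a_j$. Then $M_j\le m+A_j$ and $A_j\le\min(\gamma s_j/4,\ 2\rho s_j^2)$. Split $U$ into $\{F\le M_0\}$ and the sets $\{M_{j-1}<F\le M_j\}$. Using $s_{j-1}=s_j/2$ and $e^x-1\le xe^x$,
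$$\sum_uw(u)e^{(F(u)-m)/\gamma}\le1+\sum_{j=1}^Je^{-s_j/2}\big(e^{A_j/\gamma}-1\big)\le1+\frac{2\rho}\gamma\sum_{j=1}^Js_j^2e^{-s_j/4}.$$
The last sum is at most $C$, because $s^2e^{-s/4}\le C/s$ and $s_j\ge2^j$. Take logarithms and multiply by $\gamma$. ∎

The discount pays for the complexity of each layer. This is a standard localization estimate (compare Zhivotovskiy & Hanneke, 2018). Let $T$ be a uniformly random subset of $[N]$, and put $\sigma_i=1$ for $i\notin T$ and $\sigma_i=-1$ for $i\in T$.

**Lemma A.3.** *Let $s\ge1$. Suppose $\mathcal G\subset[0,1]^N$ has log-covering numbers at most $Cv(s+\log(1/\alpha))$, for $0<\alpha\le1$, in the norm $\|g\|=\frac1N\sum_i|g_i|$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_i\sigma_ig_i\le C\rho\sqrt s,$$
*and, for $0<a\le\rho s^2$,*
$$\mathbb E\sup_{g\in\mathcal G}\frac1N\Big[\sum_{i\notin T}(g_i-a)_+-\sum_{i\in T}g_i\Big]\le C\frac{\rho^2s}a.\tag{8}$$

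*Proof.* Let $X(r)$ be the supremum of $|\frac1N\sum_i\sigma_ig_i|$ over $g\in\mathcal G\cup\{0\}$ with $\|g\|\le r$. On $[0,1]^N$, the squared normalized Euclidean distance is at most the distance in $\|\cdot\|$. Dudley's entropy bound, in its sub-Gaussian tail form (Vershynin, 2018, Theorem 8.1.6), therefore gives
$$(\mathbb E X(r)^4)^{1/4}\le C\rho\int_0^{2\sqrt r}\sqrt{s+\log_+(1/\alpha)}\,d\alpha\le C\rho\sqrt{r\big(s+\log_+(1/r)\big)}.$$
Taking $r=1$ proves the first claim.

For $a\ge1$, the left side of (8) is non-positive. For $a<1$, we have $(g_i-a)_+\le(1-a)g_i$, so the quantity under the supremum is at most
$$\Big(1-\frac a2\Big)\frac1N\sum_i\sigma_ig_i-\frac a2\|g\|.$$
Let $r_0=\rho^2s/a^2$. Since $r_0\ge s^{-3}$ and $\rho\sqrt{r_0s}=ar_0$, we get $(\mathbb E X(2^kr_0)^4)^{1/4}\le C2^{k/2}ar_0$ for all $k\ge0$. Grouping the vectors $g$ by the dyadic range of $\|g\|$ bounds the supremum by
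$$X(r_0)+\sum_{k\ge1}\big(X(2^kr_0)-2^{k-2}ar_0\big)_+.$$
By $(x-y)_+\le x^4/y^3$, the $k$th term has expectation at most $C2^{-k}ar_0$. The total is at most $Car_0=C\rho^2s/a$. ∎

For a distribution $\nu$ on $\Theta$, define
$$\Psi(z,\nu)=\max_w\mathbb E_{\theta\sim\nu}\,\psi_w(f_z(\cdot,\theta))\in[0,1].$$

**Lemma A.4.** *Fix $z_1,\dots,z_N$. Let $\theta_T=A(\{z_i:i\in T\})$, and let $\nu^{-i}$ be the law of $\theta_T$ given $i\notin T$. Then*
$$\frac2N\sum_i\Psi(z_i,\nu^{-i})\le\frac2N\mathbb E\sum_{i\in T}\varphi(z_i,\theta_T)+\eta+C\Big(\rho\sqrt{s_0}+\frac{J\rho^2}\gamma+\frac\gamma B\Big).$$

*Proof.* For each $i$, take a maximizer in $\Psi(z_i,\nu^{-i})$ and mix in the uniform distribution with weight $1/(B+1)$. Call the result $w_i$. Mixing lowers $\psi$ by at most $\gamma\log(1+1/B)\le\gamma/B$, and it ensures $w_i\ge e^{-\kappa}/(B+1)$. The vectors $w_i$ do not depend on the realization of $T$.

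Let $M_{ij}(\theta)$ and $G_{ij}(\theta)$ be the layers of $f_{z_i}(\cdot,\theta)$ with respect to $w_i$. Since $\mathbb P(i\notin T)=\frac12$, Lemma A.2 gives
$$\frac1N\sum_i\Psi(z_i,\nu^{-i})\le\frac2N\mathbb E\sum_{i\notin T}\Big[M_{i0}(\theta_T)+\sum_{j=1}^J(G_{ij}(\theta_T)-a_j)_+\Big]+C\rho+\frac\gamma B.\tag{9}$$

By the definition of $M_j$,
$$|M_{ij}(\theta)-M_{ij}(\theta')|\le e^{s_j}\sum_uw_i(u)\,|f_{z_i}(u,\theta)-f_{z_i}(u,\theta')|.$$
Apply (6), at radius $\alpha e^{-s_j}/2$, to the measure that draws $i$ uniformly and then $u\sim w_i$. It shows that the class $\{(M_{i0}(\theta))_{i\le N}\}$ satisfies the hypothesis of Lemma A.3 with $s=s_0$. Likewise, $\{(G_{ij}(\theta))_{i\le N}\}$ satisfies it with $s=s_j$.

We apply Lemma A.3 to each layer and recombine the layers by (7). The first term on the right of (9) is then at most
$$\frac2N\mathbb E\sum_{i\in T}\max_uf_{z_i}(u,\theta_T)+C\rho\sqrt{s_0}+C\sum_{j=1}^J\frac{\rho^2s_j}{a_j}.$$
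Finally, $\rho^2s_j/a_j\le8\rho^2/\gamma+\rho/s_j$, and $\sum_{j\ge1}1/s_j\le1$. Multiply (9) by two and use the second inequality in (5). ∎

*Proof of Theorem 3.1.* Take $\gamma=\sqrt{vJB/(n\kappa)}$ and $N=n+1$, and let $Z_N$ be a fresh sample. Given $Z_1,\dots,Z_n$, the members are i.i.d. with law $\nu^{-N}$. By (5) and Lemma A.1,
$$\mathbb E R(\mathbf h)\le2\mathbb E\Psi(Z_N,\nu^{-N})+2\gamma\kappa/B+\eta.$$
By exchangeability, we may average the first term over the index that is left out. With our choice of $\gamma$, Lemma A.4 yields
$$\mathbb E R(\mathbf h)\le\frac2N\mathbb E\sum_{i\in T}\varphi(Z_i,\theta_T)+C\Delta+2\eta.$$

Let $r_k=\mathbb E\widehat R(\{Z_1,\dots,Z_k\})\in[0,2]$ and $Y\sim\mathrm{Bin}(n,\frac12)$. Since $\frac{2k}N\binom Nk2^{-N}=\binom n{k-1}2^{-n}$, the first term on the right equals $\mathbb E r_{Y+1}$. The total variation distance between $Y$ and $Y+1$ is $\max_k\mathbb P(Y=k)\le n^{-1/2}$. Hence
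$$\mathbb E r_{Y+1}\le\mathbb E r_Y+2n^{-1/2}=\mathbb E\widehat R(S_1)+2n^{-1/2},$$
which proves (3).

For SenSR, $r_k\le\mathbb E\varphi(Z,\theta)+\xi$ for every $k$ and every $\theta\in\Theta$. Taking the infimum over $\theta$ proves (4). ∎

### A.2 Proof of Proposition 3.2

We use the suffix averaging argument of Aden-Ali et al. (2023), followed by validation. Keep $\gamma$ as above and let $n'=\lfloor n/3\rfloor$. For $n'\le m<2n'$, let $\nu_m$ be the law of the trainer's output on a uniform subset of $Z_1,\dots,Z_m$. Let $\bar\nu$ be the average of these laws.

Draw an ensemble with i.i.d. members from $\bar\nu$, and put $V(\mathbf h)=\mathbb E_Z\varphi(Z,\mathbf h,\bar\lambda)$. Then $R(\mathbf h)\le V(\mathbf h)\le2$. The function $\Psi(z,\cdot)$ is convex, so (5) and Lemma A.1 give
$$\mathbb E[V(\mathbf h)\mid\text{data}]\le\frac2{n'}\sum_m\mathbb E_Z\Psi(Z,\nu_m)+C\Delta+\eta.\tag{10}$$

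Let $Y_m=\Psi(Z_{m+1},\nu_m)\in[0,1]$. Its conditional mean given $Z_1,\dots,Z_m$ is $\mathbb E_Z\Psi(Z,\nu_m)$.

Let $\mathcal F_m$ be generated by the multiset $\{Z_1,\dots,Z_m\}$ and by $Z_{m+1},Z_{m+2},\dots$. These σ-fields decrease, and $Y_m$ is $\mathcal F_m$-measurable. Moreover, $\mathbb E[Y_m\mid\mathcal F_{m+1}]$ is the leave-one-out average of $\Psi$ on the first $m+1$ samples. Choose $\theta_*$ with $\mathbb E\varphi(Z,\theta_*)\le\inf_hR(h)+n^{-1/2}$. Lemma A.4 and the definition of SenSR give
$$2\mathbb E[Y_m\mid\mathcal F_{m+1}]\le\frac1{m+1}\sum_{i\le m+1}\varphi(Z_i,\theta_*)+\xi+\eta+C\Delta.$$

Apply Azuma's inequality to $\sum_mY_m$ once forward and once backward in time. Apply Hoeffding's inequality to the resulting average of the $\varphi(Z_i,\theta_*)$, whose weights are at most $1/n'$. With probability at least $1-t/3$, the right side of (10) is at most
$$\inf_hR(h)+\xi+2\eta+C\Delta+C\sqrt{\log(2/t)/n}.$$

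By Markov's inequality, $V(\mathbf h)$ exceeds its conditional mean by at most $n^{-1/2}$ with conditional probability at least $1/(3\sqrt n)$. Draw $\lceil3\sqrt n\log(3/t)\rceil$ ensembles. With probability at least $1-t/3$, one of them has this property. Return the one with the smallest average of $\varphi(\cdot,\mathbf h,\bar\lambda)$ on the last $n'$ samples. Hoeffding's inequality and a union bound over the candidates finish the proof. ∎

### A.3 Proof of Theorem 4.1

We first construct error sets that are sparse enough to have small VC dimension, yet dense enough that any $B$ of them meet.

**Lemma A.5.** *Let $k\ge16B$, $v\ge\log_2(128B)$ and $U=[2^k]$. There are an integer $M\in[vk/(64B),\,vk]$ and sets $E_s\subset[M]\times U$, indexed by $s\in\{0,1\}^M$, such that:*

1. *for all $j$ and $s^1,\dots,s^B$, some $u$ has $(j,u)\in E_{s^1}\cap\dots\cap E_{s^B}$;*
2. *the family of sets $F_s=\{(j,\beta,u):(j,u)\in E_s,\ \beta=1-s_j\}$ has VC dimension at most $v$.*

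*Proof.* Put $t=\lceil\log_2(64B)\rceil\le v$, $\omega=k/(2B)\ge8$ and $m=\lfloor t\omega/8\rfloor$. We first build a family with $M=m$ and VC dimension below $t$. Place each pair $(j,u)$ in each $E_s$ independently with probability $2^{-\omega}$.

Property 1 fails with probability at most
$$m2^{mB}(1-2^{-k/2})^{2^k}\le2^{tk/8}\exp(-2^{k/2})<\tfrac12,$$
because $t\le\log_2(8k)$ and $k\ge16$.

Suppose $t$ triples are shattered. Some $F_s$ contains all of them, so their pairs $(j,u)$ are distinct. Also, at least $2^{t-1}$ indices $s$ have at least $t/2$ of these pairs in $E_s$. For a fixed set of $t$ pairs, this has probability at most
$$\big(2^m2^t2^{-\omega t/2}\big)^{2^{t-1}}\le2^{-\omega t2^{t-3}}\le2^{-4kt}.$$
There are at most $(m2^k)^t\le2^{2kt}$ such sets. Hence both properties hold with positive probability.

Now take $\lfloor v/t\rfloor$ copies on disjoint blocks of indices $j$, each governed by its own bits of $s$. Property 1 persists, and the VC dimension is at most the sum over the blocks. Finally, $M=m\lfloor v/t\rfloor\ge\frac{t\omega}{16}\cdot\frac v{2t}=\frac{vk}{64B}$, and clearly $M\le vk$. ∎

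Assume first that $K\ge C_1B$, for a large absolute constant $C_1$. Apply Lemma A.5 with $k=\lfloor K/10\rfloor$, and put $\zeta=c_0/\sqrt n$.

**Step 1: the class.** A *fiber* is a copy of $\{0,1\}^K$ in $\Gamma$ with fixed last coordinate. Assign $N$ distinct fibers to each $j\in[M]$, where $N$ will be chosen large. Each assigned fiber receives an independent random *layout*. The layout consists of two independent uniform bits $\beta$ and $y$ and, independently of them, a base point $o$ and anchors $(x_u)_{u\in U}$. Each anchor has a *patch*.

- In setting (a), $u\mapsto x_u$ is a uniformly random injection into the fiber, and $o=x_1$. The patch of $u$ is $\{x_u\}$. The feature space $\mathcal X$ is the set of all anchors.
- In setting (b), let $r=\lfloor K/4\rfloor$. Fix vectors $(e_u)_{u\in U}$ of Hamming weight $r$ with pairwise distances above $K/10$. They exist by greedy selection, since $\binom Kr\ge2^{0.8K}$ and a Hamming ball of radius $K/10$ has at most $2^{0.47K}$ points. Take $o$ uniform and $x_u=o\oplus\pi e_u$, where $\pi$ is an independent uniform permutation of the coordinates. The patch of $u$ is the Hamming ball of radius $K/20$ about $x_u$.

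In both settings the patches are disjoint. On the patch of $u$, in a fiber assigned to $j$, define
$$h_s=y\oplus\mathbf 1\{(j,\beta,u)\in F_s\}.$$
In setting (b), put $h_s=y$ on the rest of the Hamming ball of radius $r$ about $o$. Put $h_s=0$ elsewhere on $\Gamma$, and round inputs outside $\Gamma$ to a nearest grid point.

By Lemma A.5, $\mathcal H=\{h_s\}$ has VC dimension at most $v$. In (a), the values of the class at an anchor depend only on $(j,\beta,y,u)$, which gives the value of $\kappa$ stated in Section 4.

**Step 2: a shared anchor hides the label.** Fix a possible output $\mathsf a$ of the learner, consisting of indices $s^1,\dots,s^B$ and a note. For each $j$, fix $u$ as in property 1. For a fiber $i$ assigned to $j$, let $X_i$ be the probability, over the rule's coins, that it fails to output $y$ at $x_u$. We claim that
$$\mathbb E[X_i\mid\text{all layouts except that of }i]\ge\tfrac12-\zeta.\tag{11}$$

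On the patch of $u$, member $b$ equals $y\oplus\beta\oplus s^b_j$. Consider a simulated run in which probes to fiber $i$ outside this patch are answered by zeros. It depends on the layout of $i$ only through $x_u$ and $y\oplus\beta$. These are jointly independent of $y$, so the simulated run errs with probability $\frac12$.

The real run agrees with it unless a simulated probe in fiber $i$ falls outside the patch of $u$ and inside either another patch or, in (b), the ball about $o$. Given $x_u$, the simulated probes are independent of the remaining geometry. In (a), each probe is bad with probability at most $2^k/(2^K-1)$.

In (b), $\pi$ is independent of $x_u$. Consider a probe $x_u\oplus g$ with $|g|>K/20$.

- It lies in the ball about $o$ only if $\pi e_u$ covers at least half of the support of $g$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-|g|/8}\le e^{-K/160}$.
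- It lies in the patch of $u'\ne u$ only if $\pi(e_u\oplus e_{u'})$ is within distance $K/20$ of $g$. This vector is uniform among those of a fixed weight in $(K/10,K/2]$, and there are at least $2^{0.46K}$ of those. A ball of radius $K/20$ has at most $2^{0.29K}$ points. Summing over $u'$ gives probability at most $2^{-0.07K}$.

In both settings, each probe is bad with probability at most $2^{-c_0K}$ if $c_0$ is small enough. The assumption on $q$ gives (11).

**Step 3: one choice of layouts defeats every output.** Let $Y_i$ be $X_i$ minus the conditional expectation in (11). For $i'\ne i$, let $X_i'$ and $Y_i'$ be obtained by resampling the layout of $i'$. Then $\mathbb E Y_i'Y_{i'}=0$. Also, a run that never probes fiber $i'$ is unaffected by the resampling. Therefore
$$\mathbb E Y_iY_{i'}\le\mathbb E|Y_i-Y_i'|\le2\mathbb E|X_i-X_i'|\le2\,\mathbb P(\text{the run at }i\text{ probes }i').$$
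Summing over the $N$ fibers assigned to $j$ gives $\mathbb E(\sum_iY_i)^2\le N(1+2q)$.

The number of pairs $(\mathsf a,j)$ is finite and does not depend on $N$. By Chebyshev's inequality and a union bound, for large $N$ we can fix the layouts so that two properties hold for all $(\mathsf a,j)$. First, the average of $X_i$ over the fibers of $j$ is at least $\frac12-2\zeta$. Second, each value of $\beta$ occurs in at most $(\frac12+\zeta)N$ of those fibers.

Let $L_{j\beta}(\mathsf a)$ be the average of $X_i$ over the fibers of $j$ with bit $\beta$. Then
$$L_{j0}(\mathsf a)+L_{j1}(\mathsf a)\ge\frac{1/2-2\zeta}{1/2+\zeta}\ge1-6\zeta\qquad\text{for all }\mathsf a,j.\tag{12}$$

**Step 4: the population.** We use Assouad's method. Let $\delta=\frac14\min\{1,\sqrt{M/n}\}$. For $\tau\in\{0,1\}^M$, define $P_\tau$ as follows. Draw $j$ uniformly. Set $\beta=\tau_j$ with probability $(1+\delta)/2$, and $\beta=1-\tau_j$ otherwise. Draw a uniform fiber of $j$ with bit $\beta$, and return its pair $(o,y)$.

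In a fiber with $\beta=\tau_j$, the model $h_\tau$ is correct at every edit of zero cost. All other edits cost at least $\Lambda^2$. Taking $\lambda=\Lambda^{-2}$ in (2) gives
$$R(h_\tau)\le\frac{1-\delta}2+\zeta.$$
Moving from $o$ to an anchor is free, so the deployed classifier satisfies
$$R(g)\ge\frac1M\sum_j\Big[\frac{1-\delta}2(L_{j0}+L_{j1})+\delta L_{j\tau_j}\Big]\ge\frac{1-\delta}2-3\zeta+\frac\delta M\sum_jL_{j\tau_j}.$$

Suppose $\tau$ and $\tau'$ differ only in coordinate $j$. Then
$$\mathrm{KL}(P_\tau^n\,\|\,P_{\tau'}^n)=\frac{n\delta}M\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}M\le\frac3{16}.$$
By Pinsker's inequality, the two laws of the learner's output are within $\frac13$ in total variation. By (12),
$$\mathbb E_\tau L_{j\tau_j}+\mathbb E_{\tau'}L_{j\tau'_j}\ge\tfrac23(1-6\zeta).$$
Averaging over $\tau$, the expected excess risk is at least $\delta/3-5\zeta$. Since $\delta\ge1/(4\sqrt n)$, this is at least $\delta/6$ for small $c_0$. As $M\ge vk/(64B)$, the theorem follows when $K\ge C_1B$.

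If $K<C_1B$, it suffices to prove a bound of order $\min\{1,\sqrt{v/n}\}$. Take $M=v$ fibers, and let $h_s$ equal $s_j$ on fiber $j$ and $0$ elsewhere. Draw $j$ and $\beta$ as in Step 4, and return a fixed point of fiber $j$ with label $\beta$. Let $L_{j\beta}$ be the probability that the rule does not output $\beta$ there. Then $L_{j0}+L_{j1}=1$, and the calculation in Step 4 applies unchanged. ∎

### A.4 Proof of Proposition 4.2

Fix $N=n+1$ samples, and use the notation of Lemma A.4. Almost surely, the model $h_T$ trained on $T$ is correct throughout $\mathcal N(z_i)$ for every $i\in T$. Put
$$s=4+4\big(\kappa+\log(n/v)\big)/B.$$

For each $i$, let $F\subset\mathcal N(z_i)$ be the error set of a member drawn from $\nu^{-i}$. Build a list $W_i$ greedily: while some point $u$ has $\mathbb P(u\in F,\ F\cap W_i=\emptyset)>e^{-s}$, add it. These events are disjoint for successive points, so $|W_i|\le e^s$.

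Suppose the majority vote errs at $u$. Then either at least $B/4$ members err somewhere on $W_i$, or at least $B/4$ members err at $u$ and nowhere on $W_i$. By Markov's inequality and a union bound, the vote errs somewhere in $\mathcal N(z_i)$ with probability at most
$$4\,\mathbb P(F\cap W_i\ne\emptyset)+e^\kappa2^Be^{-sB/4}\le4\,\mathbb P(F\cap W_i\ne\emptyset)+v/n.$$

Let $I(h)=\{i:h\text{ errs somewhere on }W_i\}$. By Sauer's lemma, there are at most $\Pi=(eNe^s/v)^v$ such sets. The set $I(h_T)$ is disjoint from $T$, and a fixed set of size $m$ is disjoint from $T$ with probability $2^{-m}$. Hence $\mathbb E|I(h_T)|\le\log_2\Pi+2$. Averaging over $i$ and using exchangeability,
$$\mathbb E R(g)\le\frac8N(\log_2\Pi+2)+\frac vn,$$
which is the stated upper bound.

For the lower bound, use the class from Section A.3 and the populations $P_\tau$ with $\delta=1$. Give $P_\tau$ total mass $p=\min\{1,M/(2n)\}$, and put the remaining mass on one point of an unassigned fiber, with label $0$. Then $R(h_\tau)=0$ and $R(g)\ge\frac pM\sum_jL_{j\tau_j}$.

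Index $j$ appears in the sample with probability at most $\frac12$. So changing $\tau_j$ changes the law of the sample by at most $\frac12$ in total variation. By (12), the average of $\mathbb E R(g)$ over $\tau$ is at least $p(1-6\zeta)/4$, which proves the claim. ∎
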